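# The Price of Non-Separability: Limits of Class-Parallel Linear Training in Extreme Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear extreme classifiers are commonly trained by giving each worker the whole data set and a share of the classes. To avoid communication, PPDSparse replaced the joint max-margin loss by a class-separable one. We show that no algorithm can keep both this architecture and the guarantee of joint training.

We consider $K$-class data sets whose row sparsity, column sparsity, class sizes and inverse margin are polylogarithmic in $K$. The classes are split evenly, in advance, among $M$ workers. Each worker sees all labels and can look up any row or column of the data. We prove that any algorithm that always reaches 99% training accuracy with a *linear* classifier must, on some such data set, make a worker perform $\tilde\Omega(K)$ lookups or receive $\tilde\Omega(K/M)$ bits. The first is the cost of training the whole model on one machine. The second is the size of the worker's whole share of the model. Both are tight up to polylogarithmic factors. In contrast, the PPDSparse objective can be minimized to constant accuracy with $\tilde O(K/M)$ lookups and no communication. For workers that scan the data in its stored order, the same lower bound holds for passes times memory. All results are unconditional.

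## KEYWORDS

Extreme Classification, Model Parallelism, Communication Complexity, Local Computation.

## 1 INTRODUCTION

When a classification problem has hundreds of thousands of classes, it is natural to divide the classes among machines. For one-versus-all this is immediate, because the objective is a sum of independent problems. DiSMEC [5] and PPDSparse [25] owe their scalability to this scheme.

**Joint Losses.** The max-margin loss [10] and the softmax loss compare the classes with one another. In return they fit every data set that a linear multiclass rule can fit, which one-versus-all does not [12]. PD-Sparse [24] minimizes the max-margin loss by exploiting primal and dual sparsity. Its authors later identified the coupling between classes as the obstacle to parallel training in small memory, and removed it by changing the loss [25]. Solvers that keep a joint loss and shard the classes [1, 2, 19] exchange scores or parameters throughout training.

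**Known Lower Bounds.** Coupling in a formula does not prove that communication is needed. A worker that sees all the data can recompute anything that another worker could tell it. Dual sparsity even suggests that this may be cheap, since each class is confused with few others.

Existing lower bounds do not decide the matter. Those for distributed learning [4, 6] split the *data* among the machines. Those for streaming linear prediction [11] ask one machine for the whole model. Closest to our setting are local computation algorithms [20]. In that model, one coordinate of the solution of a sparse linear system can require polynomially many probes [3], and near-optimal matchings are also costly [7]. A learner has considerable freedom, however. It may choose among many separating models, and it may ignore a constant fraction of the samples.

We therefore ask whether *any* method, with any loss, can fit linearly separable classes as joint training does, while parallelizing as one-versus-all does.

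We study data sets whose row sparsity, column sparsity, class sizes and inverse margin are at most $\Delta$. The classes are split evenly and in advance among $M$ workers, who must output linear scores. Our contributions are as follows.

- For $\Delta$ a suitable power of $\log K$, reaching 99% training accuracy requires $\tilde\Omega(K)$ lookups or $\tilde\Omega(K/M)$ received bits at some worker (Theorem 4.2). Without communication, no number of workers gives more than a polylogarithmic worst-case speedup.
- The same theorem bounds passes times memory for workers that scan the data in its stored order. A worker responsible for a single class may need nearly as much memory as the whole model, or many passes.
- The bounds on lookups and bits are tight up to polylogarithmic factors (Theorem 5.2). The separable PPDSparse objective needs only $\mathrm{poly}(\Delta)$ lookups per class for constant accuracy (Theorem 5.1).
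- For fixed large $\Delta$ and $K\to\infty$, joint training without communication costs $2^{\Delta^{\Theta(1)}}$ lookups per class. Sparsity does make the cost independent of $K$, but at an exponential price.

The proof builds a data set on which every accurate linear classifier has, in a weak sense, computed a Fourier transform. A two-party argument then shows that even a few outputs of this transform are hard to estimate.

## 2 PROBLEM SETUP AND BACKGROUND

The data are samples $(x_i,y_i)\in\mathbb R^D\times[K]$ for $i=1,\dots,N$, with repetitions allowed and $K\ge2$. The matrix $X$ has rows $x_i$. A linear classifier gives class $k$ the score $\langle w_k,x\rangle+w_{k0}$. A sample is classified correctly if its label has strictly the largest score.

The joint objective with the max-margin loss is

$$
J(W)=\sum_k\Big(\lambda\|w_k\|_1+\tfrac12\|w_k\|^2\Big)+\sum_i\max_{k\ne y_i}\big(1+\langle w_k-w_{y_i},x_i\rangle\big)_+ . \tag{1}
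$$

Put $y_{ik}=1$ if $y_i=k$, and $y_{ik}=-1$ otherwise. PPDSparse minimizes, separately for each $k$,

$$
F_k(w,w_0)=\lambda\|w\|_1+\tfrac12\big(\|w\|^2+w_0^2\big)+\sum_i\big(1-y_{ik}(\langle w,x_i\rangle+w_0)\big)_+ . \tag{2}
$$

We take $0\le\lambda\le1$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log K$.

### 2.1 Sparse Data

A data set is *$\Delta$-sparse* if:

- $\|x_i\|\le1$ for all $i$;
- every row and column of $X$ has at most $\Delta$ non-zeros;
- every class has between $1$ and $\Delta$ samples.

Thus $K\le N\le\Delta K$. The data set has *margin $1/\Delta$* if some vectors with $\|w_k^*\|\le1$ satisfy $\langle w^*_{y_i}-w^*_k,x_i\rangle\ge1/\Delta$ for all $i$ and all $k\ne y_i$.

Applying Cauchy–Schwarz on the support of each row gives

$$
\sum_i\langle w,x_i\rangle^2\le\Delta\|w\|^2 . \tag{3}
$$

### 2.2 Class-Parallel Algorithms

The classes are partitioned, independently of the data, into $M$ blocks of size $\lfloor K/M\rfloor$ or $\lceil K/M\rceil$. One worker outputs the weights of each block, as a function of its final state. Workers share random coins, and their computation is free. Each has three budgets.

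- **$T$ lookups.** A lookup returns a whole row of $X$ with its label, a whole column of $X$, or the list of samples of any class.
- **$p$ passes with $S$ bits of memory.** A pass presents all labelled samples in their stored order. If $p=0$, memory is unrestricted and $pS=0$.
- **$R$ received bits.** The worker is given an $R$-bit string that may depend arbitrarily on the data and the coins.

The last budget covers all interaction with other workers or a parameter server, since the string can be the worker's incoming transcript.

## 3 FORMULATION: A TRANSFORM HIDDEN IN A CLASSIFIER

Let $t$ be a sufficiently large integer and $n=2^t$. In Sections 3 and 4, "poly" means $t^{O(1)}$ with an absolute exponent. Let $a\sim\mathcal N(0,I_n)$, and let $b\in\{\pm1\}^n$ be uniform and independent of $a$. Their coordinates are indexed by *points* $u\in\mathbb F_2^t$.

We first write a transform of the entrywise product $a\circ b$ as a system of linear equations. We then make the system robust to errors, and finally turn it into labelled samples.

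### 3.1 The Circuit

We use the constant-geometry form of the fast transform [18]. Let

$$
\rho u=(u_t,u_1,\dots,u_{t-1}),\qquad \pi_0u=\rho u,\qquad \pi_1u=\rho u+(1,0,\dots,0),
$$

and define

$$
(Uz)_u=\frac{(-1)^{u_t}z_{\pi_0u}+z_{\pi_1u}}{\sqrt2}.
$$

The map $U$ applies a $2\times2$ Hadamard matrix to disjoint pairs of coordinates, so it is orthogonal. In $t$ steps, each output is joined to each input by exactly one path. Hence $H=U^t$ is orthogonal with entries $\pm n^{-1/2}$. Put

$$
z^0=a\circ b,\qquad z^\ell=U^\ell z^0,\qquad Z=z^t .
$$

The *record* $r(u)\in\mathbb R^{2t+1}$ of a point has an input entry $r(u)_{\rm in}=a_u$ and entries $r(u)_{\ell,j}=z^\ell_{\pi_ju}$, for $0\le\ell<t$ and $j\in\{0,1\}$. Define linear forms on records by

$$
o^0_u(r)=b_u\,r_{\rm in},\qquad o_u^{\ell+1}(r)=\frac{(-1)^{u_t}r_{\ell,0}+r_{\ell,1}}{\sqrt2}.
$$

Then $o_u^\ell(r(u))=z^\ell_u$. The records therefore satisfy the *wire equations*

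$$
r(u)_{\ell,j}=o^\ell_{\pi_ju}\big(r(\pi_ju)\big). \tag{4}
$$

### 3.2 Lines, Planes and Tests

A learner could ignore one layer of (4) at a cost of only $1/t$. To prevent this, we test many equations at once. The ingredients come from probabilistically checkable proofs: small-bias families of lines [8], and subspace tests on de Bruijn graphs [13].

Let $Q$ be the power of two in $[t^9,2t^9)$.

**Lemma 3.1.** *There is a family $(V_s)_{s\in\Gamma}$ of subspaces of $\mathbb F_2^t$, each of size $Q$, with $|\Gamma|=3t^2Q$ and the following properties.*

1. *There is a permutation $s\mapsto\rho s$ of $\Gamma$, without fixed points, such that $V_{\rho s}=\rho V_s$.*
2. *If each $f_s:\mathbb F_2^t\to[0,1]$ is constant on the cosets of $V_s$, then $\mathbb E_sf_s(u)$ has variance at most $2/Q$ over uniform $u$.*

*Proof.* Draw $3tQ$ independent uniform subspaces of size $Q$. A fixed $\chi\ne0$ is orthogonal to each with probability at most $1/Q$. By Chernoff's bound, it is orthogonal to more than a $2/Q$ fraction of them with probability at most $e^{-t}$. So some choice works for every $\chi\neq0$. Include all $t$ rotations of each subspace, with separate indices. This preserves the bound and gives part 1.

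The Fourier coefficient $\hat f_s(\chi)$ vanishes unless $\chi\perp V_s$. By Cauchy–Schwarz, $|\mathbb E_s\hat f_s(\chi)|^2\le(2/Q)\,\mathbb E_s|\hat f_s(\chi)|^2$ for $\chi\ne0$. Summing over $\chi$ and using Parseval's identity gives part 2. □

A *line* is a pair $(s,u+V_s)$. A *plane* is a pair $(\{s,s'\},u+V_s+V_{s'})$, where $s=s'$ is allowed. Lines and planes are called *nodes*. The intended value $v_\nu$ of a node $\nu$ is the list of records of its points. Each line $\mu=(s,u+V_s)$ has two kinds of *tests*.

- For each $s'\in\Gamma$, a **plane test** compares $\mu$ with the plane $(\{s,s'\},u+V_s+V_{s'})$. It states that the two agree on every entry of the record of every point of $\mu$. This test is repeated four times.
- For each $j\in\{0,1\}$, a **wire test** compares $\mu$ with the line $(\rho s,\pi_ju+V_{\rho s})$. It states (4) for this $j$, all $\ell$, and all points of $\mu$. This test is repeated $|\Gamma|$ times.

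Plane tests and the two types of wire tests thus occur in the ratio $4:1:1$. Every test is a list of equations $\phi(v_\mu)=\psi(v_\nu)$ between a line $\mu$ and a different node $\nu$. The forms $\phi$ and $\psi$ have Euclidean norm $1$ and $\ell_1$-norm at most $2$.

### 3.3 From Tests to Samples

Each node $\nu$ gets two classes, $\nu^+$ and $\nu^-$, and a private block of features $\mathcal F_\nu$, with one feature per entry of $v_\nu$. Each class $k$ also gets a private feature $e_k$. The intended weights have no bias and are

$$
w^*_{\nu^+}=e_{\nu^+}+v_\nu,\qquad w^*_{\nu^-}=e_{\nu^-},
$$

where $v_\nu$ is placed in $\mathcal F_\nu$. The learner is free to use any other weights, so the samples must enforce this form.

A test between $\mu$ and $\nu$ involves four classes. We create a *duel* $(i,j)$ for each of their six pairs, listing a $+$ class first when there is one. A duel has the following *directions*.

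- **(D1)** The vector $e_i+e_j$, and the vectors $e_l$ for the other two classes $l$ of the test.
- **(D2)** The coordinate vectors of $\mathcal F_\mu$ if $\mu^+\notin\{i,j\}$, and those of $\mathcal F_\nu$ if $\nu^+\notin\{i,j\}$.
- **(D3)** If $\{i,j\}=\{\mu^+,\nu^+\}$, the vector $\phi+\psi$ for each equation, with $\phi$ placed in $\mathcal F_\mu$ and $\psi$ in $\mathcal F_\nu$.
- **(D4)** If $(i,j)=(\omega^+,\omega^-)$ for a line $\omega$, the vector $h_u-\tilde a_ue_{\omega^+}$ for each point $u$ of $\omega$. Here $h_u$ is the coordinate vector in $\mathcal F_\omega$ of the input entry of $u$. The number $\tilde a_u$ is $a_u$ clipped to $[-t,t]$ and rounded to a multiple of $1/n$.
- **(D5)** In the same case as (D4), the coordinate vectors of $\mathcal F_\omega$.

Let $d\le$ poly bound the number of directions in a duel. Set

$$
B=840t^2,\quad \zeta=t^{-3},\quad \xi=\frac{\zeta}{16B\sqrt Q},\quad \alpha=\frac1{24td},\quad \eta=\frac{\alpha\xi}{70},\quad \alpha'=\frac{\eta}{12t^2\sqrt Q}.
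$$

Let $E$ be the matrix whose columns are the directions (D1)–(D4) multiplied by $\alpha$ and the directions (D5) multiplied by $\alpha'$. Pad it with zero columns to width $d$.

We need a multiset $G\subset[-1,1]^d$, with $100\le|G|\le$ poly, such that for all $q_0\in\mathbb R$, $q\in\mathbb R^d$ and $\tau>0$,

$$
\|q\|>70\tau\quad\Longrightarrow\quad \Pr_{g\in G}\big[\,|q_0+\langle q,g\rangle|\le\tau\,\big]\le\tfrac1{10}. \tag{5}
$$

Such a multiset exists. For $g$ uniform in the cube, $\langle q,g\rangle$ is log-concave with variance $\|q\|^2/3$. A log-concave density on the line is bounded by the reciprocal of its standard deviation [16]. So the probability in (5) is below $1/20$ for the uniform distribution. Slabs have VC dimension $O(d)$, so a sample of polynomial size approximates all their probabilities to within $1/20$ [22].

For every $g\in G$, the duel contributes two samples:

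$$
e_i+e_j+Eg+\eta e_i\ \text{ with label } i,\qquad e_i+e_j+Eg-\eta e_i\ \text{ with label } j. \tag{6}
$$

Call the resulting data set $\mathcal D(a,b)$. Call $(a,b)$ *typical* if:

- $\|a\|^2\ge3n/4$;
- $\|z^\ell\|_\infty\le t$ for all $\ell$;
- in every duel with directions (D5), and for every $g\in G$, the corresponding coordinates of $g$ have inner product at most $3t^2\sqrt Q$ with $v_\omega$ in absolute value.

**Lemma 3.2.** *The pair $(a,b)$ is typical with probability $1-o(1)$. The data set $\mathcal D(a,b)$ has at most $n\cdot$poly classes. For typical $(a,b)$, after a fixed rescaling, it is poly-sparse and has margin $1/$poly.*

*Proof.* Given $b$, each $z^\ell$ is a standard Gaussian vector. For each of the $2t+1$ positions in a record, the $Q$ entries along a line are therefore independent standard Gaussians. So the inner product in the last condition is Gaussian with standard deviation at most $3t\sqrt Q$. The last two conditions exclude $n\cdot$poly events, each of probability at most $2e^{-t^2/2}$. The first condition holds with probability $1-o(1)$ by Chebyshev's inequality.

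There are at most $n\cdot$poly nodes. Each has poly many features and occurs in at least one and at most poly many tests. This gives the bounds on the number of classes and on sparsity.

Every direction of types (D1)–(D4) has inner product at most $3t$ in absolute value with every $w^*_k$. The directions (D5) contribute at most $\eta/4$ in total. Thus $|\langle w_k^*,Eg\rangle|\le1/4$ for all $k$. On the samples (6), the classes $i$ and $j$ score at least $3/4-\eta$, and all others score at most $1/4$.

The vector $w_i^*-w_j^*$ is orthogonal to (D1)–(D3). The directions (D4) and (D5) contribute at most $\alpha Q/n+\eta/4\le\eta/2$ to its inner product with $Eg$. So the correct label wins by at least $\eta/2$. All samples and intended weights have norm at most poly, and rescaling finishes the proof. □

Rescaling does not affect which samples a linear classifier can fit, so we keep the scale of (6).

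Now fix any linear classifier. A duel *passes* if both samples in (6) are classified correctly for more than a tenth of $G$. A test passes if all six of its duels pass. Put

$$
\gamma_{ij}=\langle w_i-w_j,e_i\rangle,\qquad \gamma_\nu=\gamma_{\nu^+\nu^-},\qquad \hat v_\nu=\frac{(w_{\nu^+}-w_{\nu^-})|_{\mathcal F_\nu}}{\gamma_\nu},
$$

with $\hat v_\nu=0$ if $\gamma_\nu\le0$.

**Lemma 3.3.** *If a test between $\mu$ and $\nu$ passes, then:*

1. *every line $\omega\in\{\mu,\nu\}$ has $\|\hat v_\omega\|\le B\sqrt Q$, and each of its input entries is within $\zeta$ of the corresponding $a_u$;*
2. *every equation of the test satisfies $|\phi(\hat v_\mu)-\psi(\hat v_\nu)|\le\zeta$.*

*Proof.* Take a duel $(i,j)$ of the test and let $\delta=w_i-w_j$. If both samples for $g$ are correct, then $\gamma_{ij}>0$ and

$$
|q_0+\langle E^\top\delta,g\rangle|<\eta\gamma_{ij},
$$

where $q_0=\langle\delta,e_i+e_j\rangle+w_{i0}-w_{j0}$. By (5),

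$$
\|E^\top\delta\|\le70\eta\gamma_{ij}. \tag{7}
$$

Apply this to the duel $(\omega^+,\omega^-)$. The columns (D5) give $\|\hat v_\omega\|\le70\eta/\alpha'=B\sqrt Q$. The columns (D4) place each input entry within $\xi$ of $\tilde a_u$. This proves part 1 whenever $\|a\|_\infty\le t$, which holds for typical $(a,b)$; we assume typicality from here to the end of the section.

Let $\Lambda$ be the largest $\gamma_{ij}$ among the six duels. By (7), in every duel, $\delta$ has inner product at most $\xi\Lambda$ in absolute value with each direction (D1)–(D4). For distinct classes $i,j,l$ of the test,

$$
\gamma_{ij}-\gamma_{ji}=\langle w_i-w_j,e_i+e_j\rangle,\qquad \gamma_{ij}-\gamma_{il}=\langle w_l-w_j,e_i\rangle .
$$

By (D1), both differences are at most $\xi\Lambda$ in absolute value. Any two ordered pairs are joined by at most three such moves. So any two of the twelve numbers $\gamma_{ij}$ differ by at most $3\xi\Lambda$, and all are at least $\Lambda/2$.

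For an equation of the test, expand

$$
\langle w_{\mu^+}-w_{\nu^+},\phi+\psi\rangle=\gamma_\mu\phi(\hat v_\mu)-\gamma_\nu\psi(\hat v_\nu)+\langle w_{\mu^-}-w_{\nu^+},\phi\rangle+\langle w_{\mu^+}-w_{\nu^-},\psi\rangle .
$$

In absolute value, the left side is at most $\xi\Lambda$ by (D3), and each of the last two terms is at most $2\xi\Lambda$ by (D2). Since $|\phi(\hat v_\mu)|\le B\sqrt Q$, we get

$$
\gamma_\nu\,|\phi(\hat v_\mu)-\psi(\hat v_\nu)|\le5\xi\Lambda+3\xi\Lambda B\sqrt Q .
$$

Dividing by $\gamma_\nu\ge\Lambda/2$ gives part 2. □

### 3.4 Decoding the Classifier

We extract an estimate of $Z$ from the weights in three steps.

1. For every line with $\|\hat v_\mu\|>B\sqrt Q$, replace $\hat v_\mu$ by zero.
2. Let $\hat r(u)$ be the entrywise lower median of the $|\Gamma|$ records of $u$ held by the lines through $u$.
3. Put $\hat z^\ell_u=o^\ell_u(\hat r(u))$ and $\hat Z=\hat z^t$.

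Thus $\hat Z_u$ depends only on the weights of the classes of the lines through $u$.

A few badly corrupted wires can make $\hat Z$ far from $Z$. The next theorem shows that they cannot destroy the correlation between the two.

**Theorem 3.4.** *Let $(a,b)$ be typical. If a linear classifier errs on at most $1.1\%$ of $\mathcal D(a,b)$, then*

$$
\|\hat Z\|^2\le2B^2n\qquad\text{and}\qquad\langle Z,\hat Z\rangle\ge n/2 .
$$

*Proof.* The square of a median is at most twice the mean square. For each $s$, the $n/Q$ lines with index $s$ partition the points. Hence $\sum_u\|\hat r(u)\|^2\le2B^2n$, and so

$$
\|\hat z^\ell\|^2\le2B^2n\quad\text{for all }\ell. \tag{8}
$$

*Failure rates.* A failing duel has at least 45% of its samples misclassified. So at most a fraction $6\cdot0.011/0.45<0.15$ of the tests fail. Let $f_P,f_0,f_1$ be the failure rates of the plane tests and of the two types of wire tests. Then

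$$
4f_P+f_0+f_1\le0.9 .
$$

Define $f_P(u),f_0(u),f_1(u)$ in the same way, using only the tests of the lines through $u$. Their means over $u$ are $f_P,f_0,f_1$. Call $u$ *regular* if none of the three exceeds its mean by more than $0.01$. By Lemma 3.1 and Chebyshev's inequality, all but $O(n/Q)$ points are regular.

*Agreement at a regular point.* The lines through $u$ with indices $s$ and $s'$ are tested against a common plane. Both of these tests pass for at least a fraction $1-2f_P(u)>1/2$ of the pairs $(s,s')$. By averaging and Lemma 3.3, there is a set $C_u\subseteq\Gamma$ of density at least $1-2f_P(u)$ whose records of $u$ are all within $2\zeta$, entrywise, of one fixed record.

Each line in $C_u$ passes a test, so it is unchanged by step 1. Since these lines form a majority, $\hat r(u)$ is within $4\zeta$ of each of their records. In particular,

$$
|\hat r(u)_{\rm in}-a_u|\le5\zeta .
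$$

*Wires between regular points.* Suppose that $u$ and $\pi_ju$ are regular. Exclude $s$ if $s\notin C_u$, if $\rho s\notin C_{\pi_ju}$, or if the $j$-th wire test of $(s,u+V_s)$ fails. This excludes at most a fraction $4f_P+f_j+0.05<1$ of $\Gamma$. Any remaining $s$ gives, for all $\ell$,

$$
|\hat r(u)_{\ell,j}-\hat z^\ell_{\pi_ju}|\le4\zeta+\zeta+8\zeta=13\zeta .
$$

*Summing the errors.* Put $\epsilon^0=\hat z^0-z^0$ and $\epsilon^{\ell+1}=\hat z^{\ell+1}-U\hat z^\ell$. By the last two steps, all but $O(n/Q)$ entries of each $\epsilon^\ell$ are at most $19\zeta$ in absolute value. By (8), $\|\epsilon^\ell\|\le3B\sqrt n$. Cauchy–Schwarz on the exceptional entries gives

$$
\|\epsilon^\ell\|_1\le19\zeta n+O(Bn/\sqrt Q)=O(nt^{-5/2}).
$$

Since $U$ is orthogonal, the quantities $\langle z^\ell,\hat z^\ell-z^\ell\rangle$ telescope. Using $\|z^\ell\|_\infty\le t$,

$$
\langle Z,\hat Z\rangle=\|Z\|^2+\sum_{\ell=0}^t\langle z^\ell,\epsilon^\ell\rangle\ \ge\ \tfrac34n-O(nt^{-1/2})\ \ge\ \tfrac n2 .\qquad\square
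$$

## 4 LOWER BOUND

### 4.1 Estimating a Few Outputs

Suppose that Alice holds $a$ and Bob holds $b$. They want to estimate $Z_I$, the restriction of $Z$ to a fixed set $I$ of $m$ points. The estimate $0$ has mean squared error $m$. We show that they can barely improve on it, even with advice from a party who knows both inputs.

For $m=1$ and no advice, this is a form of the Gap-Hamming lower bound [9]; see also [15]. The idea of drawing many nearly orthogonal vectors from one side of a rectangle is due to Vidick [23] and Sherstov [21]. We use it to bound an exponential moment, which handles many outputs and advice together.

**Theorem 4.1.** *Let $0<\kappa\le1/10$ and $n\ge5\kappa^{-3}$. Suppose that Alice and Bob receive a common advice string of length $\lfloor\kappa^2m\rfloor$, depending arbitrarily on $(a,b)$ and on their shared coins. They then exchange at most $\kappa^3n$ bits, and Bob outputs $v\in\mathbb R^m$. Then*

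$$
\mathbb E\|Z_I-v\|^2\ge(1-17\kappa)\,m .
$$

*Proof.* It suffices to treat each value of the coins. Write $Z_I=H_ID_ba$, where $D_b=\mathrm{diag}(b)$. Put

$$
\Phi=e^{-\kappa\|Z_I-v\|^2/4},\qquad\theta=e^{-(1-5\kappa)\kappa m/4}.
$$

*Step 1: conditioning on a subspace.* Let $P$ be the orthogonal projection onto a subspace of dimension at most $\kappa n$. Given $b$ and $Pa$, the vector $Z_I$ is Gaussian with covariance $\Sigma\preceq I_m$, and

$$
\operatorname{tr}\Sigma=m-b^\top Ab,\qquad A=P\circ(H_I^\top H_I).
$$

The diagonal entries of $H_I^\top H_I$ equal $m/n$. By the Schur product theorem, $0\preceq A\preceq(m/n)I_n$. Also $\operatorname{tr}A\le\kappa m$.

Let $\beta=n/(4m)$, and let $g$ be a standard Gaussian vector. Using $\cosh x\le e^{x^2/2}$,

$$
\mathbb E_be^{\beta b^\top Ab}=\mathbb E_g\mathbb E_be^{\sqrt{2\beta}\langle A^{1/2}g,b\rangle}\le\det(I-2\beta A)^{-1/2}\le e^{2\beta\operatorname{tr}A}\le e^{\kappa n/2}.
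$$

Call $b$ *bad for $P$* if $b^\top Ab>4\kappa m$. By Markov's inequality, this has probability at most $e^{-\kappa n/2}$. If $b$ is not bad, then for every fixed $v$,

$$
\mathbb E[\Phi\mid b,Pa]\le\det\big(I+\tfrac\kappa2\Sigma\big)^{-1/2}\le\big(1+\tfrac\kappa2\big)^{-\operatorname{tr}\Sigma/2}\le\theta . \tag{9}
$$

*Step 2: one rectangle.* Fix the advice string, and run the resulting protocol on all inputs. It partitions them into at most $2^C$ rectangles $\mathcal A\times\mathcal B$, where $C=\kappa^3n$. On each rectangle, $v$ is a function of $b$. We use this function to define $\Phi(a,b)$ for every $a\in\mathbb R^n$ and $b\in\mathcal B$. Let $p_{\mathcal A},p_{\mathcal B}>0$ be the probabilities of the two sides, and let $\bar\Phi$ be the mean of $\Phi$ on the rectangle.

Put $k=\lceil\kappa n/m\rceil$, and draw $b^1,\dots,b^k$ independently and uniformly from $\mathcal B$. By Jensen's inequality,

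$$
p_{\mathcal A}\,\bar\Phi^{\,k}\le\mathbb E_{b^1,\dots,b^k}\,\mathbb E_a\prod_{i=1}^k\Phi(a,b^i),
$$

where $a$ is now unconditioned.

Let $P_i$ project onto the span of the rows of $H_ID_{b^j}$ for $j<i$. Its rank is at most $(k-1)m\le\kappa n$, and the first $i-1$ factors depend on $a$ only through $P_ia$. Apply (9) to the factors from last to first. The inner expectation is then at most $\prod_i\theta_i$, where $\theta_i=1$ if $b^i$ is bad for $P_i$, and $\theta_i=\theta$ otherwise.

Given the earlier draws, $\theta_i$ has mean at most $\theta+e^{-\kappa n/2}/p_{\mathcal B}$. Hence $\bar\Phi\le p_{\mathcal A}^{-1/k}(\theta+e^{-\kappa n/2}/p_{\mathcal B})$, and

$$
p_{\mathcal A}p_{\mathcal B}\,\bar\Phi\le(p_{\mathcal A}p_{\mathcal B})^{1-1/k}\,\theta+e^{-\kappa n/2}.
$$

*Step 3: summation.* Sum over the rectangles and use concavity. For each fixed advice string,

$$
\mathbb E\,\Phi\le2^{C/k}\theta+2^Ce^{-\kappa n/2}\le\theta\big(e^{\kappa^2m}+e^{-\kappa n/5}\big)\le\theta e^{2\kappa^2m}.
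$$

Here we used $\theta\ge e^{-\kappa n/4}$ and $e^{-\kappa n/5}\le\kappa^2$.

With the actual advice, $\Phi$ is at most the sum of its values over all advice strings. So its mean is at most $\theta e^{3\kappa^2m}$.Jensen's inequality now gives $\frac\kappa4\,\mathbb E\|Z_I-v\|^2\ge\frac\kappa4(1-5\kappa)m-3\kappa^2m$, which is the claim. □

### 4.2 Class-Parallel Training

**Theorem 4.2 (Main theorem).** *There are absolute constants $c>0$ and $\Delta_0$ with the following property. Let $\Delta_0\le\Delta\le\sqrt K$ and $1\le M\le K$, and put*

$$
n_*=\min\{K/\Delta,\ 2^{\Delta^c}\}.
$$

*Suppose that a class-parallel algorithm outputs, with probability at least $2/3$, a linear classifier with training error at most $1\%$ on every $\Delta$-sparse data set with $K$ classes and margin $1/\Delta$. Then*

$$
T+pS\ge\frac{n_*}{\Delta}\qquad\text{or}\qquad R\ge\frac{\min\{n_*,K/M\}}{\Delta}. \tag{10}
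$$

*In particular, for $\Delta=(\log_2K)^{1/c}$, either $T+pS=\tilde\Omega(K)$ or $R=\tilde\Omega(K/M)$.*

*Proof.* Let $t=\lfloor\log_2n_*\rfloor$, so that $n_*/2<n\le n_*$ and $\Delta\ge t^{1/c}$. Choose $c$ small enough that $t^{1/c}$ dominates all poly factors in the argument. Then choose $\Delta_0$ so that $t$ is large. Assume that both inequalities in (10) fail. Set $\kappa=1/(3000B^2)$.

*The input.* Take as many copies of $\mathcal D(a,b)$ as fit into $K$ classes. The copies use the same $(a,b)$, but disjoint classes and features. Give each leftover class one sample on a private feature. For typical $(a,b)$, this input is admissible by Lemma 3.2.

There are fewer leftover classes than classes in one copy, and every class in a copy has at least 100 samples. So overall error 1% implies average error at most 1.01% on the copies.

Choose a copy uniformly, using shared coins. Let $\mathcal E$ be the event that $(a,b)$ is typical and the error on this copy is at most 1.1%. By Markov's inequality,

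$$
\Pr[\mathcal E]\ge(1-o(1))\cdot\tfrac23\cdot0.08\ge\tfrac1{20}.
$$

Decode the chosen copy. Set $v=\hat Z/(4B^2)$ on $\mathcal E$, and $v=0$ otherwise. On $\mathcal E$, Theorem 3.4 gives $\|Z-v\|^2\le\|Z\|^2-n/(8B^2)$. Hence

$$
\mathbb E\|Z-v\|^2\le\Big(1-\frac1{160B^2}\Big)n<(1-17\kappa)\,n . \tag{11}
$$

*Naming the classes.* We may assume that the workers' blocks are intervals. Let $m$ be the largest power of two not exceeding

$$
\min\big\{n,\ \max\{4/\kappa^2,\ K/M\}\big\}.
$$

Split $\mathbb F_2^t$ into *cells*, the cosets of a fixed subspace of size $m$. Assign each line to the cell of its least point. Within each copy, number the classes of the lines consecutively, cell by cell. A cell receives at most $2m|\Gamma|$ classes, and these belong to poly many workers.

A line that meets a cell $I$ is assigned to a cell $I+h$ with $h\in\bigcup_sV_s$. There are at most $Q|\Gamma|$ such cells. So, for each copy, $\hat Z_I$ is determined by the outputs of a fixed set of at most $M'\le$ poly workers. By (11), some cell $I$ satisfies

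$$
\mathbb E\|Z_I-v_I\|^2<(1-17\kappa)\,m . \tag{12}
$$

*The protocol.* The advice consists of the strings received by these workers and the indicator of $\mathcal E$. Its length is at most $M'R+1$. This is at most $\kappa^2m$, because $\kappa^2m\ge2$, $m\ge\min\{n,K/M\}/2$, and the second inequality in (10) fails.

The samples of duels $(\omega^+,\omega^-)$ for lines $\omega$ depend only on $a$. All other samples depend only on $b$. Store the former first.

Bob runs the chosen workers. In each pass, he sends the memory to Alice, who processes her samples and returns it. The answer to any lookup depends on poly many entries of $\tilde a$ and $b$, whose positions are known in advance. The player running the worker requests these entries, at $O(t)$ bits each. Workers are stopped if they exceed their budgets.

On all inputs and for all advice strings, the communication is therefore at most $(T+pS)\cdot$poly. This is at most $\kappa^3n$, because the first inequality in (10) fails. At the end, Bob can compute $v_I$. Now (12) contradicts Theorem 4.1. □

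The theorem does not mention a loss function. It therefore applies to every solver for the usual joint losses.

**Corollary 4.3.** *After adjusting the constants, (10) also holds for algorithms that, with probability at least $2/3$ on the same data sets, minimize either*

- *the objective (1) to within $N/200$, or*
- *the unregularized softmax loss, summed over the samples, to within $N/200$.*

*Proof.* A scaling of the intended classifier has zero max-margin loss and poly regularization cost per class. Repeat every sample the same poly number of times. This changes no error rate and makes $\min J\le N/200$. An approximate minimizer then has $J\le N/100$, and each error contributes at least $1$ to $J$.

The softmax loss has infimum $0$ on these data sets, and each error contributes at least $\ln2>1/2$. In both cases the training error is at most 1%, so the proof of Theorem 4.2 applies. □

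## 5 ALGORITHMS

We now show that the bound is caused by non-separability, and that it is nearly tight. Both algorithms use standard subgradient methods. Projected subgradient descent on an $L$-Lipschitz convex function, started within distance $r$ of a minimizer, has error at most $Lr/\sqrt\tau$ at the average of $\tau$ iterates. With proximal steps, the same rate holds up to a constant after adding a nonnegative convex regularizer that vanishes at the starting point [14].

### 5.1 The Separable Objective

**Theorem 5.1.** *On any $\Delta$-sparse data set and for $0<\varepsilon\le1$, each $F_k$ can be minimized to additive error $\varepsilon$ with $\mathrm{poly}(\Delta/\varepsilon)$ lookups and arithmetic operations, and no communication.*

*Proof.* As in [25], compare with the solution $(0,-1)$. Its value is at most $3\Delta$, so the minimizer satisfies $\|w\|^2+w_0^2\le6\Delta$.

Put $\varepsilon'=\varepsilon/(30\Delta)$ and $N_0=6\Delta^2/\varepsilon'^2$. By (3), if $\|w\|^2\le6\Delta$, then at most $N_0$ samples have $|\langle w,x_i\rangle|>\varepsilon'$.

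If $N\le\Delta+N_0+3\Delta/\varepsilon'$, read all the data and run proximal subgradient descent. Otherwise the optimal bias is at most $-1+2\varepsilon'$. If it were larger, more than $3\Delta/\varepsilon'$ negatives would each lose more than $\varepsilon'$.

Lowering the optimal bias by $3\varepsilon'$ costs at most $15\Delta\varepsilon'=\varepsilon/2$. We may therefore optimize over

$$
\|w\|^2\le6\Delta,\qquad-4\Delta\le w_0\le-1-\varepsilon' .
$$

On this domain, a negative has positive loss only if $\langle w,x_i\rangle>\varepsilon'$. So the loss has a subgradient involving at most $\Delta+N_0$ samples. They can be found by looking up the class and the columns in the support of $w$.

Start at $w=0$, and handle the $\ell_1$ term by proximal steps. Then $\mathrm{poly}(\Delta/\varepsilon)$ steps suffice, and each adds only $\mathrm{poly}(\Delta/\varepsilon)$ non-zeros. □

### 5.2 Joint Training

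For joint training we use the convex loss

$$
L_i(W)=\Big(\tfrac12+\max\Big\{\tfrac12,\ \max_{k\ne y_i}\langle w_k,x_i\rangle\Big\}-\langle w_{y_i},x_i\rangle\Big)_+ .
$$

A rival class matters only if its score exceeds $1/2$. This gives dual sparsity at every iterate.

**Algorithm 1: Class-Parallel Joint Training**

Start at $W=0$. Repeat the following steps $\tau$ times, and output the average iterate.

1. Each class reports its scores on its own samples, and all its other scores above $1/2$.
2. For each sample with $L_i>0$, a coordinator selects the rival with the largest reported score, if there is one. Ties go to the smallest index. It notifies this rival and the class $y_i$.
3. Each class takes a subgradient step and projects onto $\|w_k\|\le4\Delta$.

**Theorem 5.2.** *On a $\Delta$-sparse data set with margin $1/\Delta$, Algorithm 1 reaches training error $\varepsilon$ after $\tau=O(\Delta^8/\varepsilon^2)$ iterations. For $\varepsilon=1\%$:*

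1. *it runs on one machine in $K\,\mathrm{poly}(\Delta)$ arithmetic operations;*
2. *it runs on $M$ workers with $T,R\le(K/M)\,\mathrm{poly}(\Delta)\log K$;*
3. *the weights of any one class can be computed without communication from $2^{O(\Delta^{17})}$ lookups.*

*Proof.* Let $\bar w$ be the mean of the vectors $w_k^*$. The vectors $2\Delta(w_k^*-\bar w)$ have norm at most $4\Delta$ and margin at least $2$. They give every correct label a score of at least $1$. So they have zero loss.

By (3), a class with $\|w_k\|\le4\Delta$ scores above $1/2$ on at most $64\Delta^3$ samples. Its subgradient thus involves at most $65\Delta^3$ samples. The total loss of the average iterate is at most

$$
(4\Delta\sqrt K)(65\Delta^3\sqrt K)/\sqrt\tau .
$$

Each error contributes at least $1/2$, and $K\le N$. This gives the bound on $\tau$.

Each iteration adds at most $65\Delta^4$ non-zeros to $w_k$. All non-zero scores of the class can be computed from the columns in its support. The class receives at most $65\Delta^3$ sample indices per iteration. This proves parts 1 and 2.

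For part 3 we simulate the algorithm locally, following Parnas and Ron [17]. Join each sample to its class and to its features. This graph has degree at most $\Delta+1$. After $j$ iterations, the support of $w_k$ lies within distance $2j$ of $k$. Its next update therefore depends only on classes within distance $4j+2$. Hence the final $w_k$ is determined by a ball of radius $O(\tau^2)$, which has $2^{O(\Delta^{17})}$ vertices. □

Take $\Delta=(\log_2K)^{1/c}$ and $p=0$. The worst-case costs per worker are then as follows.

| Task | Bits received | Lookups |
|---|---|---|
| Minimize the separable objective (2) to constant accuracy | $0$ | $\tilde O(K/M)$ |
| Find a linear classifier with 99% training accuracy | $\tilde O(K/M)$ | $\tilde O(K/M)$ |
| Find a linear classifier with 99% training accuracy | fewer than $K/(M\Delta^2)$ | $\tilde\Theta(K)$ |

For fixed large $\Delta$, $K\to\infty$ and $M=K$, Theorems 4.2 and 5.2 place the cost without communication at $2^{\Delta^{\Theta(1)}}$ lookups per class.

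## 6 PRACTICAL ISSUES

### 6.1 Sparse Networks

Suppose that workers exchange messages of unlimited size along a fixed network and make no passes. Suppose also that information from at most $A$ workers, including itself, can reach any one worker. That worker could simulate all of them, so Theorem 4.2 gives $AT\ge n_*/\Delta$. In the regime of the table, near-linear speedup therefore requires $A=\tilde\Omega(M)$. Communication within small fixed groups of machines is not enough.

### 6.2 Scope of the Results

The results are worst-case and asymptotic, and the powers of $\log K$ are large. They do not predict the accuracy of one-versus-all on a particular benchmark, and we report no experiments.

The lower bound concerns scores that are linear in the given features, as in [5, 24, 25]. Some restriction on the scores is necessary, since a nonlinear model can memorize the few samples of its class. The bound on passes uses an adversarial storage order, while the bound on lookups holds for any fixed order. It remains open whether the bound on passes holds for shuffled data, and how far the 99% threshold can be lowered.

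## REFERENCES

[1] M. Alber, J. Zimmert, U. Dogan, and M. Kloft. 2016. Distributed optimization of multi-class SVMs. arXiv:1611.08480.

[2] X. An and others. 2020. Partial FC: Training 10 million identities on a single machine. arXiv:2010.05222.

[3] A. Andoni, R. Krauthgamer, and Y. Pogrow. 2019. On solving linear systems in sublinear time. In *ITCS*.

[4] Y. Arjevani and O. Shamir. 2015. Communication complexity of distributed convex learning and optimization. In *NIPS*.

[5] R. Babbar and B. Schölkopf. 2017. DiSMEC: Distributed sparse machines for extreme multi-label classification. In *WSDM*.

[6] M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour. 2012. Distributed learning, communication complexity and privacy. In *COLT*.

[7] S. Behnezhad, M. Roghani, and A. Rubinstein. 2023. Local computation algorithms for maximum matching: New lower bounds. In *FOCS*.

[8] E. Ben-Sasson, M. Sudan, S. Vadhan, and A. Wigderson. 2003. Randomness-efficient low degree tests and short PCPs via epsilon-biased sets. In *STOC*.

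[9] A. Chakrabarti and O. Regev. 2012. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing* 41.

[10] K. Crammer and Y. Singer. 2001. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR* 2.

[11] Y. Dagan, G. Kur, and O. Shamir. 2019. Space lower bounds for linear prediction in the streaming model. In *COLT*.

[12] A. Daniely, S. Sabato, and S. Shalev-Shwartz. 2012. Multiclass learning approaches: A theoretical comparison with implications. In *NIPS*.

[13] I. Dinur and O. Meir. 2011. Derandomized parallel repetition via structured PCPs. *Computational Complexity* 20.

[14] J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari. 2010. Composite objective mirror descent. In *COLT*.

[15] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. 2019. Communication complexity of estimating correlations. In *STOC*.

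[16] L. Lovász and S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.

[17] M. Parnas and D. Ron. 2007. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoretical Computer Science* 381.

[18] M. C. Pease. 1968. An adaptation of the fast Fourier transform for parallel processing. *Journal of the ACM* 15.

[19] P. Raman, S. Srinivasan, S. Matsushima, X. Zhang, H. Yun, and S. V. N. Vishwanathan. 2016. DS-MLR: Exploiting double separability for scaling up distributed multinomial logistic regression. arXiv:1604.04706.

[20] R. Rubinfeld, G. Tamir, S. Vardi, and N. Xie. 2011. Fast local computation algorithms. In *ICS*.

[21] A. A. Sherstov. 2012. The communication complexity of Gap Hamming Distance. *Theory of Computing* 8.

[22] V. N. Vapnik and A. Ya. Chervonenkis. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16.

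[23] T. Vidick. 2012. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. *Chicago Journal of Theoretical Computer Science*.

[24] I. E. H. Yen, X. Huang, K. Zhong, P. Ravikumar, and I. S. Dhillon. 2016. PD-Sparse: A primal and dual sparse approach to extreme multiclass and multilabel classification. In *ICML*.

[25] I. E. H. Yen, X. Huang, W. Dai, P. Ravikumar, I. Dhillon, and E. Xing. 2017. PPDSparse: A parallel primal-dual sparse method for extreme classification. In *KDD*.

*Note on Lemma 3.3.* Its statement should include the hypothesis that $(a,b)$ is typical, which the proof of part 1 uses. The lemma is applied only in Theorem 3.4, where this is assumed, so no other statement is affected.
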